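# Optimal Single-Pass Submodular Maximization under Any Constraint on the Total Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization in a stream when the total size of the chosen items must lie in an arbitrary prescribed set. Sizes may be integers, vectors, residues, or elements of any commutative monoid. The problem thus covers equations, covering constraints, congruences, and every order-independent condition checked by a finite automaton. We show that the optimal ratio for a cardinality constraint, $1/2-\varepsilon$, is attainable for all of these constraints in a single pass, with no violation, even if the prescribed set is announced after the stream.

For integer vectors, the space is $2^{\mathrm{poly}(s/\varepsilon)}k^{1+o(1)}$, where $k$ bounds the number of chosen items and $s$ is the additive dimension of the set of sizes. For an automaton, it is quasi-polynomial in $k$ and the number of states. Conversely, for every set of integer vectors of large dimension $s$, a summary that gives a constant ratio for all totals must hold $2^{s^{\Omega(1)}}$ items.

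## 1 Introduction

Let $E$ be a set of $n$ items and let $f:2^E\to\mathbb R_+$. Write $f(T\mid S)=f(S\cup T)-f(S)$. The function $f$ is *monotone* if these differences are nonnegative, and *submodular* if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. A streaming algorithm for maximizing such a function sees the items once, in adversarial order, and evaluates $f$ by an oracle on the items it holds.

Under a cardinality constraint, the best ratio in small space is $1/2$ [1, 8]. Under a knapsack constraint, an item may fail to fit although capacity remains. Huang and Kakimura [12] obtained $2/5-\varepsilon$ by searching the stream for *substitutes* for the two largest optimal items. Hajiaghayi, Mittal and Monemizadeh [10] recently reached $1/2-\varepsilon$.

For a linear objective, one pass achieves much more. The knapsack dynamic program finds the best set of *every* total size at once. It therefore handles equations, lower bounds and congruences as easily as a capacity. We ask whether this generality survives for submodular objectives.

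Let $(M,+)$ be a commutative monoid, let $A\subseteq M$ be a known finite set of sizes, and let $c:E\to A$. Put $c(S)=\sum_{e\in S}c(e)$. For an integer $k$ and an arbitrary set $\mathcal T\subseteq M$, given by a membership test, the problem is

$$\text{maximize } f(S)\quad\text{subject to}\quad c(S)\in\mathcal T,\quad |S|\le k,\quad S\subseteq E. \tag{1}$$

Two multisets of sizes are *equivalent*, written $\equiv$, if they have the same cardinality and the same sum. We apply this notion to sets of items through their sizes. The *dimension* $s$ of $A$ is the largest cardinality of a set $B\subseteq A$ that has no two distinct equivalent subsets. Define

$$L=s\ \text{ if $M$ is a group},\qquad L=s+\log(k|A|)\ \text{ otherwise}.$$

Our main result provides a substitute, of exactly the same total size, for every set simultaneously.

**Theorem 1.1.** *There is a deterministic single-pass algorithm that uses $2^{\mathrm{poly}(L/\varepsilon)}\,k\,(\log 2k)^{s+1}$ space and returns a set $X\subseteq E$ with the following property. For every $O\subseteq E$ with $|O|\le k$, some $S\subseteq X$ satisfies*

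$$c(S)=c(O),\qquad |S|=|O|,\qquad f(S)\ge(1/2-\varepsilon)f(O).$$

*After the pass, given any $\mathcal T$ for which (1) is feasible, a randomized procedure finds a feasible solution with expected ratio $1/2-\varepsilon$ in time $2^{\mathrm{poly}(L,\log k,1/\varepsilon)}$.*

The ratio is optimal for every $A$: with a single size and large $k$, the ratio $1/2+\varepsilon$ already needs $\Omega(\varepsilon n/k^3)$ space [8]. Table 1 lists some consequences, which follow from Lemma 2.1. In particular, any fixed number of linear equations and inequalities with bounded integer coefficients, of either sign, can be handled in $k\,\mathrm{polylog}\,k$ space. Corollary 3.5 extends the result to constraints such as multiple knapsack, which do not depend on the total alone.

**Table 1:** Single-pass algorithms. Here $K$ is the knapsack capacity.

| | constraint | ratio | space |
|---|---|---|---|
| Badanidiyuru *et al.* [1] | cardinality | $1/2-\varepsilon$ | $O(k\varepsilon^{-1}\log k)$ |
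| Huang–Kakimura [12] | $c(S)\le K$ | $2/5-\varepsilon$ | $O(K\varepsilon^{-4}\log^4K)$ |
| Hajiaghayi *et al.* [10] | $c(S)\le K$ | $1/2-\varepsilon$ | $O_\varepsilon(k)$ |
| This paper | $c(S)=K$ | $1/2-\varepsilon$ | $2^{\mathrm{poly}(\log K,1/\varepsilon)}$ |
| This paper | any condition on $d$ integer linear forms with coefficients in $[-\Delta,\Delta]$ | $1/2-\varepsilon$ | $2^{\mathrm{poly}(d,\log\Delta,1/\varepsilon)}k^{1+o(1)}$ |
| This paper | any order-independent automaton with $W$ states | $1/2-\varepsilon$ | $2^{\mathrm{poly}(\log(kW),1/\varepsilon)}$ |

Our second result shows that the dimension is the right parameter for each individual set of integer vectors.

**Theorem 1.2.** *Let $A\subseteq\mathbb Z^d$ have sufficiently large dimension $s$. There is an instance with sizes in $A$ and $k\le s^{1/4}$ such that, for every random set $X\subseteq E$ with $\mathbb E|X|\le2^{s^{1/12}}$, some $O$ with $|O|=k$ and $f(O)>0$ satisfies*

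$$\mathbb E\max\{f(S): S\subseteq X,\ S\equiv O\}\le O(s^{-1/24})\,f(O).$$

Here an empty maximum is zero. Thus $2^{s^{O(1)}}$ items give the optimal ratio, while $2^{s^{1/12}}$ items give no constant ratio. Submodularity is responsible for this cost, since for a linear function the best $k$ items of each size suffice.

The two exponents agree only up to a polynomial. We also leave open whether space polynomial in $K$ suffices for $c(S)=K$. For the plain constraint $c(S)\le K$, the algorithm of [10] uses less space than ours.

### Our Technique.

Thresholding [1] takes an item when its marginal return exceeds a price. It gives no control over the exact total. One can instead guess the size and marginal return of each optimal item and wait for a substitute, in the manner of [13], but the number of guesses is exponential in $k$. We show that only $\mathrm{poly}(L/\varepsilon)$ optimal items need this individual treatment.

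The first step is structural. We give up a part of the optimum that has little value, and rewrite its total as a *stock* containing many copies of a few basic sizes. Nearly every other optimal item can be traded for a short combination of basic sizes. Exact feasibility then follows from an approximate condition: the stock must not run out.

The second step controls the stock through prices. The price of a basic size rises when its stock falls and may become negative when its stock grows. A quadratic potential proves both that the stock lasts and that the ratio is $1/2$. The prices depend on the unknown optimum. However, a small fee on each trade limits the number of price changes to $\mathrm{poly}(L/\varepsilon)$, so all price sequences can be tried in one pass.

### Related Work.

The search for a substitute for a large item goes back to Huang, Kakimura and Yoshida [14]. Yu, Xu and Cui [20] obtained $1/(1+2d)-\varepsilon$ for $d$ knapsack constraints. El Halabi *et al.* [6] treated lower and upper bounds on disjoint groups, obtaining $1/4$ in $O(k)$ space and essentially $1/2$ in space exponential in $k$. Like them, we keep spare items to complete a partial solution. For partition matroids, where $s$ is the number of parts, near-linear space cannot beat $0.3178\ldots$ [10].

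Offline, Mizrachi *et al.* [16] handled mixed packing and covering constraints with a small violation of the covering constraints. They also introduced a greedy dynamic program for submodular objectives. See [7] for multiple knapsack constraints offline.

Several of our tools have known origins. Lemma 2.2 is the argument of Eisenbrand and Shmonin [5]. The stock plays the role of an absorber [17], and steering by a quadratic potential goes back to Blackwell [3]. The lower bound uses the rank functions of Balcan and Harvey [2].

## 2 Preliminaries

We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only strengthens the claims, and $0<\varepsilon\le1/2$. An item, an element of $M$, or a number takes unit space, and operations on them take unit time. The symbol $\log$ denotes the binary logarithm. We write $+$ for the union of multisets. Equivalence is preserved when the same multiset is added to both sides.

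Given an ordering of a set $O$, let the *weight* $w(o)$ be the marginal return of $o$ with respect to its predecessors. Then $w(O)=f(O)$, and submodularity gives

$$f(O\setminus F)\ge f(O)-w(F)\qquad(F\subseteq O). \tag{2}$$

### 2.1 The Dimension

**Lemma 2.1.** *(i) If $M$ is finite, then $s=O(\log 2|M|)$. (ii) If $A\subseteq\{-\Delta,\dots,\Delta\}^d$, then $s=O(d\log(2d\Delta))$. (iii) If $M$ is a group, then $|A|\le3^s$.*

*Proof.* Let $B\subseteq A$ attain the dimension. Its subsets of cardinality $\lfloor s/2\rfloor$ have distinct sums. Hence $2^s/(s+1)$ is at most $|M|$ in (i), and at most $(s\Delta+1)^d$ in (ii).

For (iii), let $a\in A\setminus B$. The set $B+a$ has two distinct equivalent subsets. After we cancel their intersection, one of them must contain $a$. So $a$ is a combination of elements of $B$ with coefficients in $\{0,\pm1\}$. □

If the verdict of a deterministic automaton with $W$ states does not depend on the order of its input, the states of the minimal automaton form a commutative monoid with at most $W$ elements. This gives the last row of Table 1. For the row above it, we use $(\log2k)^{s+1}\le2^{(s+1)^2+(\log\log2k)^2}$. Our algorithms may be run with any upper bound on $s$ in place of $s$.

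### 2.2 Rewriting a Total

**Lemma 2.2** (cf. [5]). *Every multiset $B$ over $A$ is equivalent to a multiset with at most $s$ distinct sizes, all of which occur in $B$.*

*Proof.* Among equivalent multisets that use only sizes from $B$, take one with the smallest support. If the support has more than $s$ elements, it has distinct equivalent subsets $B_1,B_2$. Replace $B_1$ by $B_2$ as long as the multiset contains $B_1$. Each replacement lowers the multiplicities in the nonempty set $B_1\setminus B_2$ and introduces no new size. The support eventually shrinks, a contradiction. □

For a sequence $D=(d_1,\dots,d_r)$ of sizes and $I\subseteq[r]$, let $D_I$ be the multiset $\{d_i:i\in I\}$. We say that $D$ *spans* a size $a$, or an item of that size, if

$$a+D_I\equiv D_J\qquad\text{for some }I,J\subseteq[r]. \tag{3}$$

**Lemma 2.3.** *In any sequence of sizes, at most $s$ entries are not spanned by the other entries.*

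*Proof.* Consider any $s+1$ entries. If two are equal, each spans the other. Otherwise they have distinct equivalent subsets $B_1,B_2$, and any $a\in B_1\setminus B_2$ is spanned by the others. □

## 3 Single-Pass $(1/2-\varepsilon)$-Approximation Algorithm

Section 3.1 decomposes an optimal solution. Section 3.2 gives the algorithm when an estimate of the optimal value is known, and Section 3.3 removes that assumption.

Let $t=s$ if $M$ is a group, and $t=\lfloor16\ln k\rfloor+1$ otherwise. We fix the parameters

$$R=2st,\qquad h=\lceil 8st/\varepsilon\rceil,\qquad \Lambda=4shR,\qquad \gamma=\frac{\varepsilon}{2\Lambda},\qquad \delta=\frac{\gamma}{144},$$

$$N=4sh\lceil R/\delta\rceil,\qquad \eta=\frac{\varepsilon}{24(\Lambda/\delta+2N+1)},\qquad \tau=N+\left\lceil\frac{2+6/\gamma}{\eta}\right\rceil .$$

These numbers and their reciprocals are at most $\mathrm{poly}(L/\varepsilon)$. Also, $\eta\le\delta<1/8$.

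### 3.1 Decomposing an Optimal Solution

A *frame* is a sequence $D=(d_1,\dots,d_r)$ of sizes together with numbers $b_1,\dots,b_r$. It consists of at most $t$ segments of length $2s$. On each segment, the $b_i$ equal a common power of two in $[R/\delta,k]$.

For each spanned size, choose a representation (3) whose largest index is as small as possible, breaking ties by a fixed rule. For an item $e$ of that size, define $u(e)\in\mathbb R^r$ and $\mu(e)$ by

$$u_i(e)=\frac{\mathbf 1[i\in J]-\mathbf 1[i\in I]}{b_i},\qquad \mu(e)=\|u(e)\|_1 .$$

Thus $u_i(e)$ is the fraction of a stock of $b_i$ copies of $d_i$ that is consumed by taking $e$. We extend $u$ and $\mu$ additively to sets. Since $r\le R$, we have $\mu(e)\le\delta$.

**Lemma 3.1.** *Let $U$ be a set of at most $k$ items with weights $w\ge0$. There are a frame and a partition $U=F\cup H\cup P$ such that:*

1. *$w(F)\le\varepsilon w(U)$ and $|H|<N$;*
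2. *$F$ is equivalent to the union of $b_i$ copies of $d_i$ for $i=1,\dots,r$ and one further multiset, where all sizes used occur in $F$;*
3. *$D$ spans every item of $P$, and $\mu(P)\le\Lambda$.*

*Proof.* We proceed in rounds, moving items from $U$ to $F$ and $P$. When fewer than $N$ items remain, they form $H$.

Suppose that $m\ge N$ items remain. Let $b$ be the largest power of two not exceeding $m/(2sh)$. Then $m<4shb$ and $R/\delta\le b\le k$. Form $h$ disjoint blocks of $2sb$ remaining items each.

Call an item $x$ of a block *good* if the block is equivalent to a multiset of its own sizes that contains $b$ copies of $c(x)$. Every block has at least $sb$ good items. Indeed, if $sb$ of its items were not good, applying Lemma 2.2 to them would produce $b$ copies of one of their sizes. Mark exactly $sb$ good items in each block.

Choose $2s$ distinct blocks at random, and a random marked item in each. Let $\phi$ be the fraction of marked items in the other blocks that are spanned by the chosen items. To estimate $\phi$, choose one more block and a marked item in it. The $2s+1$ items are exchangeable, so Lemma 2.3 gives $\mathbb E\phi\ge1/2$. Hence $\phi\ge1/4$ with probability at least $1/3$.

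The $2s$ chosen blocks have expected weight at most $(2s/h)w(U)$. By Markov's inequality, their weight exceeds $\varepsilon w(U)/t$ with probability at most $1/4$. We can therefore fix a choice with $\phi\ge1/4$ and weight at most $\varepsilon w(U)/t$.

Append the sizes of the $2s$ chosen items to $D$, each with $b_i=b$. Move the chosen blocks to $F$. Move to $P$ every remaining item that is spanned by the whole current sequence $D$. This ends the round.

We claim that there are at most $t$ rounds. A round removes at least $hsb/4\ge m/16$ items, so there are at most $\lfloor16\ln k\rfloor+1$ rounds. Suppose that $M$ is a group and that there are $s+1$ rounds. Take one appended size from each. None is spanned by the earlier ones, so they are distinct. They therefore have two distinct equivalent subsets. After we cancel the intersection, the latest size involved is spanned by earlier ones, a contradiction.

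Statements 1 and 2 now follow. For statement 3, consider an index $i$ appended when $m$ items remained. Items moved to $P$ in earlier rounds have $u_i=0$, by the choice of representations. Hence $\sum_{o\in P}|u_i(o)|\le m/b_i\le4sh$. Summing over $i$ gives $\mu(P)\le\Lambda$. □

### 3.2 Algorithm with Optimal Value

We store the first $k$ items of each size in a *reserve* $X_0$. Only the other items are passed to the procedure below.

A *plan* consists of a frame and a list of at most $\tau$ instructions. An instruction has one of two forms:

- $\mathsf{Pick}(a,\theta)$, where $a\in A$ and $\theta\in\eta\mathbb Z\cap[0,2]$;
- $\mathsf{Sweep}(\lambda)$, where $\lambda\in(\delta\mathbb Z\cap[-1/2,1/2])^r$.

Given an estimate $v$ of the optimal value, the *price* of a spanned item is

$$p_\lambda(e)=\big(24\langle\lambda,u(e)\rangle+\gamma\mu(e)\big)\,v .$$

**Algorithm 1** $\mathsf{Follow}(v,\text{plan})$

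1. $S:=\emptyset$.
2. Execute the instructions in order. Each continues reading the stream where the previous one stopped.
   - $\mathsf{Pick}(a,\theta)$: wait for an item $e$ with $c(e)=a$ and $f(e\mid S)\ge\theta v$, and add it to $S$.
   - $\mathsf{Sweep}(\lambda)$: set $S_0:=S$ and $Y:=\emptyset$. Add each arriving spanned item $e$ with $f(e\mid S)\ge p_\lambda(e)$ to both $S$ and $Y$. Finish as soon as $f(Y\mid S_0)/v+\mu(Y)\ge\eta$.
3. Return $S$ when the list or the stream ends, or just before a $(k+1)$-st item would be added.

**Theorem 3.2.** *Let $O\subseteq E$ have at most $k$ items and maximize $f$ among the sets equivalent to it. Let $v\le f(O)<2v$. Suppose that the items of $O$ that arrive before $\mathsf{Follow}$ starts have total singleton value at most $\varepsilon v$. Then, for some plan, there is a set $Z\subseteq X_0$ such that the output $S$ satisfies*

$$S\cup Z\equiv O\qquad\text{and}\qquad f(S\cup Z)+f(S)\ge(1-4\varepsilon)f(O). \tag{4}$$

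For the proof, scale $f$ so that $v=1$. Let $U$ consist of the items of $O$ that are passed to $\mathsf{Follow}$. Apply Lemma 3.1 to $U$ with the weights in (2), and use the resulting frame. We call the items of $H\cup P$ *targets*.

We build the list of instructions step by step, knowing the whole stream. We maintain the set $S$ produced by the list so far, and the position at which the list stops reading. Some targets are declared *settled*, and every unsettled target lies after the current position. Let $S_P$ be the part of $S$ taken by $\mathsf{Sweep}$ instructions. Define

$$z=u(S_P)-u(\text{settled items of }P),\qquad\Phi(z)=12\|z\|_2^2 .$$

Each step also has a *charge* $\chi\ge0$. We ignore the limit of $k$ items for now; Lemma 3.4 shows that it is respected. Let $o$ be the earliest unsettled target.

**Case 1: $o\in H$.** Round $f(o\mid S)$ down to a multiple $\theta$ of $\eta$, and append $\mathsf{Pick}(c(o),\theta)$. It takes an item no later than the arrival of $o$. Settle $o$. The charge is $\chi=f(o\mid S)$, evaluated before the addition.

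If $o\in P$, form a *window* from $o$ and the following targets, in order of arrival. Close the window as soon as its $\mu$-value reaches $\delta$, the next target is in $H$, or no target is left. Let $\lambda$ be $z$ with each coordinate rounded toward zero to a multiple of $\delta$. Simulate $\mathsf{Sweep}(\lambda)$ from the current position until it finishes or has processed the last item of the window. Let $Y$ be the set it accepts.

**Case 2: the simulation finishes.** Append $\mathsf{Sweep}(\lambda)$. Settle the set $Q$ of window items that have arrived by the time it finishes. The charge is $\chi=f(Q\mid S\cup Y)$, and $S$ becomes $S\cup Y$.

**Case 3: the simulation does not finish.** Append nothing, and leave $S$ and the position unchanged. Settle the whole window, denoted by $Q$. The charge is $\chi=f(Q\mid S)$.

In each case, the unsettled targets still lie after the current position. In Cases 2 and 3,

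$$\mu(Q)\le2\delta\qquad\text{and}\qquad\mu(Y)\le\eta+\delta\le2\delta. \tag{5}$$

**Lemma 3.3.** *Suppose that a step starts with $\|z\|_\infty\le1/2$ and changes $(S,z)$ to $(S',z')$. Then*

$$\chi+\Phi(z')-\Phi(z)-f(S'\mid S)\le\begin{cases}\eta&\text{in Case 1},\\[2pt] \frac{3\gamma}2\mu(Q)-\frac\gamma2\mu(Y)&\text{in Case 2},\\[2pt] \frac{3\gamma}2\mu(Q)+24\eta&\text{in Case 3}.\end{cases}$$

*Proof.* In Case 1, we have $z'=z$ and $f(S'\mid S)\ge\theta\ge\chi-\eta$.

In the other cases, $\|z-\lambda\|_\infty\le\delta$, and (5) gives $\|z'-z\|_1\le4\delta$. Since $72\delta=\gamma/2$,

$$\begin{aligned}\Phi(z')-\Phi(z)&=24\langle z,z'-z\rangle+12\|z'-z\|_2^2\\&\le24\langle\lambda,z'-z\rangle+\tfrac\gamma2\|z'-z\|_1 .\end{aligned}\tag{6}$$

Every item of $Q\setminus Y$ was examined and rejected by the simulation. By submodularity,

$$f(Q\mid S\cup Y)\le p_\lambda(Q\setminus Y). \tag{7}$$

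In Case 2, each item of $Y$ gained at least its price and at least zero. Hence $f(Y\mid S)\ge p_\lambda(Y\setminus Q)$. As $z'-z=u(Y)-u(Q)$, we obtain

$$\chi-f(Y\mid S)\le p_\lambda(Q)-p_\lambda(Y)=-24\langle\lambda,z'-z\rangle+\gamma\mu(Q)-\gamma\mu(Y).$$

Adding (6) proves the claim.

In Case 3, we have $f(Y\mid S)+\mu(Y)<\eta$ and $-p_\lambda(Q\cap Y)\le24\mu(Y)$. By (7),

$$\chi\le f(Y\mid S)+p_\lambda(Q)-p_\lambda(Q\cap Y)\le p_\lambda(Q)+24\eta .$$

Here $z'-z=-u(Q)$, and adding (6) again proves the claim. □

The next lemma combines feasibility and value in one induction. While the stock lasts, $S$ can be completed, so its value is bounded. That bound in turn keeps the stock from running out.

**Lemma 3.4.** *Initially and after every step, the following hold.*

1. *There is $Z$ with $O\cap X_0\subseteq Z\subseteq X_0$ and $S\cup Z\equiv O$.*
2. *The sum $C$ of the charges so far satisfies $C+\Phi(z)+\frac\gamma2\mu(S_P)\le f(S)+2\varepsilon$.*
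3. *$\|z\|_\infty\le1/2$.*

*Proof.* Let the stock $B(z)$ consist of $b_i(1-z_i)$ copies of $d_i$ for each $i$. These numbers are integers. Along with the three statements, we maintain

$$O\setminus X_0\ \equiv\ S+(\text{unsettled targets})+B(z)+B_0, \tag{8}$$

where $B_0$ is a fixed multiset of sizes that occur in $O\setminus X_0$. Initially, (8) holds by Lemma 3.1, with the items that $\mathsf{Follow}$ missed included in $B_0$. Statements 2 and 3 are initially trivial.

We first show that (8) implies statement 1. The last three terms of (8) have at most $k-|O\cap X_0|$ elements. Each of their sizes belongs to an item that did not enter the reserve, so $X_0$ holds $k$ items of that size. We can therefore realize these three terms by distinct items of $X_0\setminus O$. Together with $O\cap X_0$, those items form $Z$. The set $S$ is disjoint from $X_0$, so $S\cup Z\equiv O$.

Now consider a step. Case 1 preserves (8), since it replaces a target by an item of the same size. In Cases 2 and 3, we update (8) one item at a time, using the representation (3).

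- To add $e$ to $S$, replace $D_J$ in the stock by $e+D_I$. This adds $u(e)$ to $z$.
- To settle $o\in P$, replace $o+D_I$ by $D_J$. This subtracts $u(o)$ from $z$.

By statement 3 and (5), every intermediate vector has $z_i\le1/2+4\delta<1$. The stock thus always has a copy for each index $i$, and all replacements are possible. This proves (8) and statement 1 after the step.

Case 1 occurs at most $N$ times. A window settled in Case 3 has $\mu$-value at least $\delta$, or directly precedes a target in $H$, or contains the last target. Hence Case 3 occurs at most $\Lambda/\delta+N+1$ times. When we sum Lemma 3.3 over the steps, the error is therefore at most

$$\tfrac{3\gamma}2\Lambda+24\eta(\Lambda/\delta+2N+1)\le2\varepsilon .$$

This proves statement 2.

Finally, statement 1 and the choice of $O$ give $f(S)\le f(O)<2$. Statement 2 then gives $12\|z\|_2^2\le3$, which proves statement 3. □

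*Proof of Theorem 3.2.* By Lemma 3.4, we always have $|S|\le k$, $f(S)\le2$ and $\mu(S_P)\le6/\gamma$. Each occurrence of Case 2 increases $f(S)+\mu(S_P)$ by at least $\eta$. The other two cases each settle a target. So the construction ends with all targets settled and at most $\tau$ instructions, and $\mathsf{Follow}$ returns the final set $S$ on this plan.

Submodularity and Lemma 3.4 give $f(H\cup P\mid S)\le C\le f(S)+2\varepsilon$. Let $Z$ be as in that lemma. By (2) and the assumption on early items,

$$\begin{aligned}(1-\varepsilon)f(O)-\varepsilon&\le f\big((O\cap X_0)\cup H\cup P\big)\\&\le f(S\cup Z)+f(H\cup P\mid S)\\&\le f(S\cup Z)+f(S)+2\varepsilon .\end{aligned}$$

Since $f(O)\ge1$, this proves (4). □

### 3.3 Algorithm with Dynamic Update

It is usual to guess $v$ from the largest singleton value seen so far [1]. This does not suffice here, because the most valuable item may belong to no feasible set. We keep one maximum for each size instead.

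**Algorithm 2** $\mathsf{Summary}$

Start with $X_0:=\emptyset$ and $m_a:=0$ for all $a\in A$. For each arriving item $e$:

1. Set $m_{c(e)}:=\max\{m_{c(e)},f(e)\}$.
2. Call $v\in\{2^i:i\in\mathbb Z\}$ *active* if $\varepsilon v/k\le m_a\le2v$ for some $a$. For each newly active $v$, start $\mathsf{Follow}(v,\cdot)$ on every plan. Discard the runs of inactive values.
3. If $X_0$ has fewer than $k$ items of size $c(e)$, add $e$ to $X_0$. Otherwise pass $e$ to every run.

At the end, return the union $X$ of $X_0$ and the outputs of the surviving runs.

*Proof of the first part of Theorem 1.1.* We may replace $O$ by a best set equivalent to it. If $f(O)=0$, it is enough that $X_0$ contains a set with the same sizes. Otherwise, let $v$ be the power of two with $v\le f(O)<2v$.

Let $o$ be the first item of $O$ with $f(o)\ge\varepsilon v/k$. It exists by submodularity. Every item $e$ of size $c(o)$ lies in a set equivalent to $O$, namely $O$ or $O-o+e$. Hence $f(e)\le f(O)<2v$. It follows that $v$ is active from the arrival of $o$ to the end of the stream. The items of $O$ missed by its surviving runs precede $o$, so their total singleton value is at most $\varepsilon v$.

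Theorem 3.2 now gives $S\cup Z\subseteq X$ with $S\cup Z\equiv O$ and $f(S\cup Z)\ge(1/2-2\varepsilon)f(O)$. We rescale $\varepsilon$.

It remains to count the runs. At most $O(|A|\log(2k/\varepsilon))$ values are active at once. There are at most $(|A|+1)^R(\log2k)^t$ frames. Each instruction has at most $|A|(2/\eta+1)+(1/\delta+1)^R$ possibilities, and a plan has at most $\tau$ instructions. We have $\log|A|=O(L)$, by Lemma 2.1 in the group case. Also, either $t=s$ or $(\log2k)^t\le2^{\mathrm{poly}(L)}$. So there are $2^{\mathrm{poly}(L/\varepsilon)}(\log2k)^{s+1}$ runs, and each stores at most $k$ items. □

### 3.4 Constraints That Favor Smaller Items

Let the sizes lie in $\{1,\dots,K\}$. We say that $O$ *dominates* $S$ if some injection from $S$ to $O$ maps each item to an item at least as large. Many constraints are inherited by dominated sets, such as packing into given bins or meeting a deadline on related machines. One summary serves all of them.

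**Corollary 3.5.** *In a single pass and $2^{\mathrm{poly}(\log(kK),1/\varepsilon)}$ space, we can find $X\subseteq E$ such that every $O$ with $|O|\le k$ dominates some $S\subseteq X$ with $f(S)\ge(1/2-\varepsilon)f(O)$.*

*Proof.* We use grouping in the style of [9]. Assume that $1/\varepsilon$ is an integer, and sort $O=\{o_1,o_2,\dots\}$ by nonincreasing size. Cut this list into runs of $1/\varepsilon$ items, and delete an item of least weight from each complete run. By (2), the remaining set $O'$ has $f(O')\ge(1-\varepsilon)f(O)$.

Define $i_1=1$ and $i_{j+1}=i_j+1+\lfloor\varepsilon(i_j-1)\rfloor$. At most $m=O(\varepsilon^{-1}\log2k)$ of these indices are at most $k$. Round each size up to the nearest threshold $c(o_{i_j})$. An item of $O'$ with index in $[i_j,i_{j+1})$ has rounded size at most $c(o_{i_j})$. Its rank in $O'$ is at most $i_j$, because at least $\lfloor\varepsilon(i_j-1)\rfloor$ earlier items were deleted. Thus $O$ dominates every set with the same rounded sizes as $O'$.

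Try every set of at most $m$ thresholds in parallel. For each, discard the items above the largest threshold. Apply Theorem 1.1 to the rest, representing each rounded size by its own unit vector of $\mathbb Z^m$. Then $s\le m$. The union of the summaries has the required property after $\varepsilon$ is rescaled. □

## 4 Completing a Solution from the Reserve

The set $Z$ in (4) can be found by exhaustive search. We now avoid that search. Inequality (4) leaves enough room to lose a factor of two on $f(Z\mid S)$.

By Lemma 2.2, the multisets of at most $k$ sizes fall into at most $W=((k+1)|A|)^s$ equivalence classes.

**Lemma 4.1.** *Let $g$ be monotone and submodular on $X_0$, with $g(\emptyset)=0$. Suppose that feasible sets have at most $k$ items, and that feasibility is decided by a test on equivalence classes. If a feasible set exists, we can find one with expected ratio $1/2-O(\varepsilon)$ in time $2^{\mathrm{poly}(L,\log k,1/\varepsilon)}$.*

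We assign one online learner to each optimal item, as in [19], and use the gradient inequality behind the factor $1/2$ in [11]. The additional ingredient is a penalty for infeasibility that needs only one guessed equivalence class per round.

Let $O=\{o_1,\dots,o_\ell\}$ be optimal, with $g(O)>0$. Order it greedily, so that the weight of $o_j$ is at most $g(O)/j$. We guess $\ell$ and a value $v\in[g(O),2g(O)]$ of the form $2^ig(o_1)$. There are polynomially many choices.

Give each pair $(e,j)\in X_0\times[\ell]$ the cost $\omega_j=v/j$. For a set $Y$ of pairs, let $\omega(Y)$ be its total cost and $\pi(Y)$ its set of items. Define

$$\hat g(Y)=\min_{Y'\subseteq Y}\big(g(\pi(Y'))+\omega(Y\setminus Y')\big).$$

This convolution of a monotone submodular function with a nonnegative modular function is monotone and submodular [15]. It can be evaluated in polynomial time by submodular minimization [18]. The marginal return of $(e,j)$ is at most $\omega_j$, and (2) gives $\hat g(\{(o_j,j):j\in[\ell]\})=g(O)$.

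For $Z\subseteq X_0$, let $\mathrm{loss}(Y,Z)$ be the total cost of the pairs in $Y$ whose item is not in $Z$. By definition,

$$g(Z)\ge\hat g(Y)-\mathrm{loss}(Y,Z). \tag{9}$$

For $Q\subseteq X_0$, put

$$d_Q(Y)=\min\{\mathrm{loss}(Y,Z\cup Q):\ Z\subseteq X_0\setminus Q,\ Z\cup(O\cap Q)\text{ is feasible}\}.$$

Given the class of $O\cap Q$, a dynamic program over the at most $W$ classes computes this minimum. No information about $O$ is needed when $Q=\emptyset$.

Let $Y_{-e}$ be $Y$ without the pairs containing $e$. For $e\notin Q$, define

$$\varphi_{Q,Y}(e,j)=d_Q(Y_{-e}+(e,j))-d_Q(Y_{-e})\in[0,\omega_j].$$

**Lemma 4.2.** *Let $Y$ contain each pair $(e,j)$ independently with probability $q_j(e)$. Let $\bar\varphi_\theta(e,j)$ be the mean of $\varphi_{Q,Y}(e,j)$ when $Q$ independently contains each item other than $e$ with probability $\theta$. Then*

$$\mathbb E\,d_\emptyset(Y)\le\sum_{e,j}\big(q_j(e)-\mathbf 1[e=o_j]\big)\int_0^1\bar\varphi_\theta(e,j)\,d\theta .$$

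*Proof.* Fix $Q$, an item $e\notin Q$, and $Y_{-e}$. Let $\alpha$ and $\alpha'$ be the minimum defining $d_Q(Y_{-e})$, restricted to $e\in Z$ and to $e\notin Z$, respectively. One of them may be infinite. If the pairs of $Y$ containing $e$ have total cost $y$, then $d_Q(Y)=\min\{\alpha,\alpha'+y\}$. This is concave in $y$, so

$$d_Q(Y)\le d_Q(Y_{-e})+\sum_{j:(e,j)\in Y}\varphi_{Q,Y}(e,j).$$

Moreover, $d_{Q+e}(Y)$ equals $\alpha$ if $e\in O$, and $\alpha'$ otherwise. In both cases,

$$d_{Q+e}(Y)\ge d_Q(Y_{-e})+\sum_j\mathbf 1[e=o_j]\,\varphi_{Q,Y}(e,j).$$

Since $\varphi_{Q,Y}(e,j)$ depends on $Y$ only through $Y_{-e}$, we get

$$\mathbb E[d_Q(Y)-d_{Q+e}(Y)]\le\sum_j\big(q_j(e)-\mathbf 1[e=o_j]\big)\,\mathbb E\varphi_{Q,Y}(e,j).$$

Give the items independent uniform times in $[0,1]$, and add them to $Q$ in that order. The left-hand sides telescope, and $d_{X_0}=0$. Averaging over the times proves the lemma. □

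*Proof of Lemma 4.1.* Put $\xi=\varepsilon/(1+\ln k)$ and $T=\lceil\xi^{-4}\ln(2|X_0|)\rceil$. Note that $\xi\sum_j\omega_j\le\varepsilon v$.

For each $j$, maintain a distribution $q_j$ on $X_0$ by exponential weights. For any $T$ payoff vectors with entries in $[-B,B]$, the average payoff of this rule is at least that of any fixed item minus $O(B\sqrt{\ln|X_0|/T})$ [4]. Each of our $T$ rounds is as follows.

1. Sample $Y$ as in Lemma 4.2, and record a feasible set $Z$ attaining $d_\emptyset(Y)$.
2. Choose $\theta$ uniformly from $[0,1]$, and put each item in $Q$ independently with probability $\theta$. Guess the class of $O\cap Q$.
3. Give learner $j$ the following payoff for each item $e$:

$$\psi_j(e)=\hat g\big((e,j)\mid Y-(e,j)\big)-\frac{2\,\mathbf 1[e\notin Q,\ \theta\le1-\xi]}{1-\theta}\,\varphi_{Q,Y}(e,j).$$

Assume that all guesses are correct. Condition on the earlier rounds, and consider

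$$G=\sum_j\Big(\psi_j(o_j)-\sum_eq_j(e)\psi_j(e)\Big).$$

By submodularity, the first terms of the payoffs sum to at least $g(O)-\hat g(Y)$ over the optimal pairs. They sum to at most $\hat g(Y)$ over the pairs of $Y$. Each such term is independent of whether its own pair belongs to $Y$. So they contribute at least $g(O)-2\mathbb E\hat g(Y)$ to $\mathbb EG$.

The subtracted term has mean $2\int_0^{1-\xi}\bar\varphi_\theta(e,j)\,d\theta$. By Lemma 4.2, these terms contribute at least $2\mathbb E d_\emptyset(Y)-2\xi\sum_j\omega_j$. Using (9), we conclude that

$$\mathbb EG\ge g(O)-2\,\mathbb Eg(Z)-2\varepsilon v .$$

On the other hand, $|\psi_j(e)|\le2\omega_j/\xi$. The regret bound shows that the average of $G$ over the rounds is at most $O(\xi\sum_j\omega_j)=O(\varepsilon v)$. The best recorded set therefore has expected value at least $(1/2-O(\varepsilon))g(O)$.

To implement the guesses, draw all random numbers in advance and try all the at most $W^T$ sequences of classes. Abandon a sequence if some $d_Q$ is undefined. One sequence is correct, and every recorded set is feasible. The total time is $2^{\mathrm{poly}(L,\log k,1/\varepsilon)}$. □

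*Proof of the second part of Theorem 1.1.* Let $S$ range over $\emptyset$ and the outputs of the surviving runs. Apply Lemma 4.1 to $g=f(\cdot\mid S)$, calling a set feasible if its union with $S$ is feasible for (1). Return the best union found.

Let $O$ be optimal for (1). If $f(O)=0$, the choice $S=\emptyset$ suffices. Otherwise, take $S$ and $Z$ as in (4). The expected value obtained from this $S$ is at least

$$\begin{aligned}f(S)+\big(\tfrac12-O(\varepsilon)\big)f(Z\mid S)&\ge\big(\tfrac12-O(\varepsilon)\big)\big(f(S\cup Z)+f(S)\big)\\&\ge\big(\tfrac12-O(\varepsilon)\big)f(O).\end{aligned}$$

Rescaling $\varepsilon$ completes the proof. □

## 5 Lower Bound for Large Dimension

Let $A\subseteq\mathbb Z^d$ have sufficiently large dimension $s$. Choose a prime $k\in[s^{1/4}/2,s^{1/4}]$, and put $m=\lceil k^{1/3}\rceil$. We first find sizes for which a total determines its summands.

**Lemma 5.1.** *There is $A'\subseteq A$ with $|A'|=k^2$ such that distinct multisets of $k$ elements from $A'$ have distinct sums.*

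*Proof.* Let $B\subseteq A$ attain the dimension, and let $A'$ be a maximal subset of $B$ with the distinct-sums property. For $a\in B\setminus A'$, two distinct $k$-multisets over $A'+a$ have the same sum. They contain $a$ with different multiplicities, since otherwise we could replace $a$ in both by an element of $A'$. Thus, for every $a\in B$, some multiple $ja$ with $1\le j\le k$ is an integer combination of $A'$ with coefficients in $[-k,k]$.

Some $q=\lceil s/k\rceil$ elements of $B$ share the same $j$. Their subsets of equal cardinality have distinct sums, which remain distinct after multiplication by $j$. Hence $2^q\le(q+1)(2kq+1)^{|A'|}$. This gives $|A'|=\Omega(s/(k\log s))$, which exceeds $k^2$. Keep $k^2$ of these sizes. □

Identify $A'$ with the plane $\mathbb F_k^2$. Let $\mathcal C$ consist of the graphs of polynomials of degree less than $m$, which we call *curves*. There are $k^m\ge2^{s^{1/12}}$ curves. Each has $k$ points, and any two share fewer than $m$ points.

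The next lemma is the construction of Balcan and Harvey [2], specialized to this family. We include a proof.

**Lemma 5.2.** *For every $\mathcal B\subseteq\mathcal C$, there is a monotone submodular function $\rho_{\mathcal B}$ on $A'$ with $0\le\rho_{\mathcal B}(Y)\le|Y|$ such that $\rho_{\mathcal B}(C)\le2m^2$ for $C\in\mathcal B$, and $\rho_{\mathcal B}(C)=k$ for $C\in\mathcal C\setminus\mathcal B$.*

*Proof.* For $\mathcal K\subseteq\mathcal B$, put

$$\sigma(Y,\mathcal K)=\Big|Y\cup\bigcup_{C\in\mathcal K}C\Big|-(k-2m^2)|\mathcal K|,\qquad\rho_{\mathcal B}(Y)=\min\Big\{k,\ \min_{|\mathcal K|\le m}\sigma(Y,\mathcal K)\Big\}.$$

The intersection bound gives $\sigma(Y,\mathcal K)\ge m^2|\mathcal K|$ whenever $|\mathcal K|\le2m$. So $\rho_{\mathcal B}$ is nonnegative, and it is clearly monotone. The choices $\mathcal K=\emptyset$ and $\mathcal K=\{C\}$ give the two upper bounds. For $C\notin\mathcal B$ and $|\mathcal K|\le m$, we have $\sigma(C,\mathcal K)\ge m^2|\mathcal K|+k-m|\mathcal K|\ge k$.

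For submodularity, consider $Y$ and $Y'$. If either has value $k$, the submodular inequality follows from monotonicity. Otherwise, let $\mathcal K$ and $\mathcal K'$ attain their values. The function $\sigma$ is a coverage function minus a modular function of the pair $(Y,\mathcal K)$. Hence

$$\rho_{\mathcal B}(Y)+\rho_{\mathcal B}(Y')\ge\sigma(Y\cap Y',\mathcal K\cap\mathcal K')+\sigma(Y\cup Y',\mathcal K\cup\mathcal K').$$

The first term on the right is at least $\rho_{\mathcal B}(Y\cap Y')$. The second is at least $\rho_{\mathcal B}(Y\cup Y')$, because either $|\mathcal K\cup\mathcal K'|\le m$ or the term is at least $m^3\ge k$. □

*Proof of Theorem 1.2.* For every curve $C$ and point $a\in C$, create an item $(a,C)$ of size $a$. Let $O_C=\{(a,C):a\in C\}$. Put $p=k^{-1/6}$, and let $\mathcal B$ contain each curve independently with probability $1-p$. Define

$$f(S)=\mathbb E_{\mathcal B}\ \rho_{\mathcal B}\big(\{a:(a,C)\in S\text{ for some }C\notin\mathcal B\}\big).$$

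This is a fixed monotone submodular function, and $f(O_C)=pk$.

Suppose that $S\equiv O_C$. By Lemma 5.1, $S$ has exactly one item of each size in $C$. If $C\in\mathcal B$, the quantity inside the expectation is at most $2m^2$. Conditioned on $C\notin\mathcal B$, the argument of $\rho_{\mathcal B}$ has expected cardinality at most $|S\cap O_C|+pk$. Therefore

$$\frac{f(S)}{f(O_C)}\le\frac{2m^2}{pk}+\frac{|S\cap O_C|}{k}+p .$$

The $k^m$ sets $O_C$ partition $E$. Since $\mathbb E|X|\le k^m$, some curve satisfies $\mathbb E|X\cap O_C|\le1$. For $O=O_C$, the expected best ratio is thus $O(k^{-1/6})=O(s^{-1/24})$. □

## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD*, 2014.

[2] M.-F. Balcan and N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3), 2018.

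[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5), 2006.

[6] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, and J. Tarnawski. Fairness in streaming submodular maximization: algorithms and hardness. In *NeurIPS*, 2020.

[7] Y. Fairstein, A. Kulik, and H. Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. arXiv:2007.10470.

[8] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

[9] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4), 1981.

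[10] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[11] H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. In *NIPS*, 2017.

[12] C.-C. Huang and N. Kakimura. Improved streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 83, 2021.

[13] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 36(1), 2022.

[14] C.-C. Huang, N. Kakimura, and Y. Yoshida. Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. In *APPROX*, 2017.

[15] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

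[16] E. Mizrachi, R. Schwartz, J. Spoerhase, and S. Uniyal. A tight approximation for submodular maximization with mixed packing and covering constraints. In *ICALP*, 2019.

[17] V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15, 2006.

[18] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2), 2000.

[19] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[20] Q. Yu, E. L. Xu, and S. Cui. Streaming algorithms for news and scientific literature recommendation: submodular maximization with a $d$-knapsack constraint. In *IEEE GlobalSIP*, 2016.
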